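# Optimally Reconstructing Weighted Graphs in Two Deterministic Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the reconstruction of a hidden weighted graph from additive queries, each of which returns the total weight of an induced subgraph. Suppose that the edges are among $N$ known candidate pairs and have positive integer weights of total at most $m$. A counting argument shows that

$$\frac{\log\binom{N+m}{m}}{\log(m+1)}$$

queries are needed. When all pairs of the $n$ vertices are candidates, Mazzawi (SODA 2010) matched this bound up to a constant factor, in deterministic polynomial time and $\log n$ rounds, and asked whether constantly many rounds suffice.

We show that **two rounds** suffice, in deterministic polynomial time, for every $m$ and every set of candidate pairs.

We also give a deterministic polynomial time algorithm with **one round**. For every fixed $\varepsilon>0$, it uses $O(s+n^{1+\varepsilon})$ queries to reconstruct any graph with at most $s$ edges and integer weights of any sign and size. Hence one round attains the optimal bound when $n^{1+\varepsilon}\le m\le n^{2-\varepsilon}$.

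## 1 Introduction

Let $G$ be a hidden weighted graph on a known set $V$ of $n$ vertices. An *additive query* names a set $S\subseteq V$ and receives

$$Q(S)=\text{the total weight of the edges with both ends in }S.$$

The task is to find all edges and their weights. An algorithm uses $r$ *rounds* if it asks $r$ batches of queries, each determined by the answers to the earlier batches. An algorithm with one round is called *non-adaptive*. Running time always includes both constructing the queries and decoding the answers.

Grebinski and Kucherov [12] found the optimal query complexity for graphs of bounded degree and for the class of all graphs. Choi and Kim [9] proved that $O(m\log(n^2/m)/\log m)$ non-adaptive queries identify a graph with $m$ edges. Bshouty and Mazzawi [5, 6] obtained $O(s\log n/\log s)$ for $s$ edges with real weights. The results of [5, 6, 9] are existence proofs. They give neither a deterministic polynomial time construction nor a polynomial time decoder.

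Mazzawi [17] gave the first polynomial time algorithm with the optimal number of queries for every $m$. It is deterministic, allows positive integer weights of total $m$, and takes $\log n$ rounds. Later algorithms treated more general weights. Bshouty and Mazzawi [7] handled positive real weights deterministically, within a factor $O(\log\log s)$ of optimal. Kim [14] and Choi [8] gave randomized algorithms, the latter optimal for arbitrary real weights. All these algorithms are adaptive. We know of no published answer to the question in [17] of whether a constant number of rounds is enough.

We answer this question, and we do so in a more general setting. The algorithm receives a *host graph* $H$ on $V$ with $N\ge1$ edges, and an integer $m\ge1$. The hidden graph is a subgraph of $H$ with positive integer weights of total at most $m$. There are $\binom{N+m}{m}$ such graphs, and a query has at most $m+1$ possible answers. So every algorithm needs at least

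$$K(N,m)=\frac{\log\binom{N+m}{m}}{\log(m+1)}$$

queries in the worst case. Our main result, Theorem 4.1, is a deterministic polynomial time algorithm that asks $O(K(N,m))$ queries in two rounds. For $H=K_n$ this is the query bound of [17]. If no bound $m$ is given, one preliminary query $Q(V)$ supplies it.

Our second result, Theorem 5.1, removes adaptivity altogether when the average degree is polynomial. The following table compares the deterministic polynomial time algorithms.

| Result | Hidden graph | Queries | Rounds |
|---|---|---|---|
| [17] | total weight $m$, host $K_n$ | $O(K(N,m))$ | $\log n$ |
| Theorem 4.1 | total weight $\le m$, any host | $O(K(N,m))$ | 2 |
| Theorem 5.1 | $\le s$ edges, any integer weights | $O(s+n^{1+\varepsilon})$ | 1 |

We do not obtain an optimal one-round algorithm for every $m$.

Section 2 collects the tools. Section 3 treats sparse graphs, and Section 4 proves the main theorem. Section 5 gives the non-adaptive algorithm. Section 6 lists open problems.

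## 2 Preliminaries

### 2.1 Notation

Logarithms are to base 2. We write $[n]=\{1,\dots,n\}$ and $\mathbb N_0=\{0,1,\dots\}$, and we take $V=[n]$ with $n\ge2$. A vector or matrix is *$k$-sparse* if it has at most $k$ non-zero entries. Its *weight* is the sum of its entries. A matrix is *simple* if each column has at most one non-zero entry.

### 2.2 Algebraic View

Let $A$ be the weighted adjacency matrix of the hidden graph. If $x,y$ are the indicator vectors of $X,Y\subseteq V$, then

$$x^TAy=Q(X)+Q(Y)+Q(X\triangle Y)-2Q(X\setminus Y)-2Q(Y\setminus X);$$

see [12, 17]. At the cost of a factor 5, and with no additional rounds, we may therefore use queries $x^TAy$ with $x,y\in\{0,1\}^n$.

### 2.3 Queries with Large Coefficients

The next lemma evaluates linear forms with disjoint supports and large coefficients at a constant cost per form. Producing large coefficients by Möbius inversion is an idea of Lindström [15]; see also Bshouty [4]. The restriction to small subsets comes from the subset codes of Ishai, Kushilevitz, Ostrovsky and Sahai [13].

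**Lemma 2.1.** *Let $c$ be a constant and $\rho\ge2$. Given a simple $\rho\times n$ matrix $U$ with integer entries in $[0,\rho^c]$, one can find in polynomial time a factorization $U=CB$, where $C$ is an integer matrix and $B$ is a $(0,1)$-matrix with $O(\rho)$ rows.*

*Proof.* Let $t\ge1$ be least with $\binom{3t}{t}\ge\rho$. Then $\binom{3t}{t}\le\frac{27}{4}\binom{3t-3}{t-1}<7\rho$. For $k\le t$ we have $\binom{3t}{k-1}<\frac12\binom{3t}{k}$. Hence at most $14\rho$ sets $S\subseteq[3t]$ satisfy $|S|\le t$. These sets index the rows of $B$ and the columns of $C$.

Choose distinct $t$-sets $I_1,\dots,I_\rho\subseteq[3t]$. Put $C_{a,S}=(-1)^{t-|S|}$ if $S\subseteq I_a$, and $C_{a,S}=0$ otherwise.

First suppose that the entries of $U$ are at most $2^{t-1}$. Consider a column with value $w$ in row $a$ and zeros elsewhere. Choose a family $\mathcal F$ of $w$ subsets of $I_a$ whose sizes have the parity of $t$. Give the corresponding column of $B$ a 1 in row $S$ exactly when $S\cap I_a\in\mathcal F$.

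The product of this column with row $a$ of $C$ is $w$. Its product with a row $a'\ne a$ is zero, because toggling a fixed element of $I_{a'}\setminus I_a$ cancels the terms in pairs.

In general, expand the entries of $U$ in base $2^{t-1}+1\ge2^{t/2}\ge\rho^{1/6}$. There are $O(1)$ digits. Factor the matrix of each digit, and stack the resulting $(0,1)$-matrices. ∎

### 2.4 Finite Fields

We use the standard $p$-adic lifting argument.

**Lemma 2.2.** *Let $p$ be an odd prime and $\Phi$ an integer matrix. Suppose that every $k$-sparse vector $z$ over $\mathbb F_p$ can be recovered from $\Phi z \bmod p$ in polynomial time. Then every $k$-sparse integer vector $x$ can be recovered from $\Phi x$, in time polynomial also in the bit length of $x$.*

*Proof.* Recover $x\bmod p$, and represent it by a vector $x_0$ with entries in $(-p/2,p/2)$. The integer vector $x'=(x-x_0)/p$ is $k$-sparse, satisfies $\|x'\|_\infty\le\frac23\|x\|_\infty$, and has known image $\Phi x'$. Repeat until the image is zero. At that point all further digits would be zero, so the remaining vector is zero. ∎

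The following theorem rests on the method of Chudnovsky and Chudnovsky [10]. The uniform constant is due to Ballet [1].

**Theorem 2.1.** *There is an absolute constant $C_0$ with the following property. For every prime $p$ and every $\nu\ge1$, there are $\mathbb F_p$-linear maps $\varphi_r,\psi_r:\mathbb F_{p^\nu}\to\mathbb F_p$ and elements $c_r\in\mathbb F_{p^\nu}$, for $1\le r\le C_0\nu$, such that*

$$\alpha\beta=\sum_r\varphi_r(\alpha)\psi_r(\beta)c_r\qquad\text{for all }\alpha,\beta\in\mathbb F_{p^\nu}.\tag{2.1}$$

Existence is enough for us, because such an identity can be found by a small search.

**Lemma 2.3.** *Given a prime $p$ and an integer $n$, one can find, in time polynomial in $p$ and $n$, a field $\mathbb F_{p^\nu}$ with $n^2<p^\nu\le(pn^2)^2$ and an identity (2.1) with $O(\nu)$ terms.*

*Proof.* Let $\nu_0$ be least with $p^{\nu_0}>n^2$, and let $d$ be least with $p^d\ge2\nu_0$. Then $d\le\nu_0$. Put $\nu=d\lceil\nu_0/d\rceil\le2\nu_0$. The field has polynomial size and can be built by search.

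Represent its elements as polynomials of degree less than $\nu/d$ over $\mathbb F_{p^d}$. Evaluation and interpolation at $2\nu/d-1\le p^d$ points reduce one multiplication to $2\nu/d-1$ multiplications in $\mathbb F_{p^d}$. If $d=1$, we are done.

Otherwise $p\le p^{d-1}<2\nu_0$, so $p^d<4\nu_0^2$. An identity for $\mathbb F_{p^d}$ with at most $C_0d$ terms can then be found exhaustively, in time $p^{O(d^2)}=2^{O(\log^2(2\nu_0))}=n^{O(1)}$. Composing the two reductions gives at most $2C_0\nu$ terms. ∎

## 3 Sparse Matrix Reconstruction

This section gives the algorithm for sparse graphs. It does not use the host graph.

**Theorem 3.1.** *Let $1\le m\le n^2$. A graph with positive integer weights of total at most $m$ can be reconstructed in deterministic polynomial time, in two rounds, with*

$$O\left(\frac{m\log n}{\log(m+1)}\right)$$

*queries. The first round has only $O(\sqrt m\log n)$ queries.*

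The first round finds a few exceptional vertices and a grid that divides the rest of $A$ evenly. The second round recovers all blocks of the grid at once. Put

$$M=2m,\qquad \rho=\lceil M^{1/72}\rceil,\qquad q=36\rho^{12},\qquad \eta=\frac{6M}{\sqrt q}=\frac M{\rho^6}.$$

Let $\deg(v)$ be the weight of row $v$ of $A$, so that $\sum_v\deg(v)\le M$. Choose a prime $p$ with $\rho<p<2\rho$, and take the field of Lemma 2.3. Then $p$ is odd and $\nu=O(\log n/\log(m+1))$.

We first show how to recover a grid. The reduction to power sums is the one used in sparse interpolation [3].

**Lemma 3.1.** *Let $X_1,\dots,X_\rho$ be disjoint sets of rows, let $Y_1,\dots,Y_\rho$ be disjoint sets of columns, and let $k\ge1$ be an integer. The following can be done non-adaptively, in time polynomial in $n$ and $k$.*

1. *If every block $X_a\times Y_b$ of $A$ is $k$-sparse, then all these blocks can be recovered with $O(\rho^2k\nu)$ queries.*
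2. *If $i$ is a row and every block $\{i\}\times Y_b$ is $k$-sparse, then all these blocks can be recovered with $O(\rho k\nu)$ queries.*

*Proof.* Let $\zeta$ generate $\mathbb F_{p^\nu}^*$. Put $\alpha_i=\zeta^{i-1}$ and $\beta_j=\zeta^{n(j-1)}$. The $n^2$ products $\alpha_i\beta_j$ are distinct and non-zero.

Fix $0\le l<2k$ and a term $r$ of (2.1). Regard $u_i=\varphi_r(\alpha_i^l)$ and $u'_j=\psi_r(\beta_j^l)$ as integers in $[0,p-1]$. Let $U$ be the simple matrix with $U_{ai}=u_i$ for $i\in X_a$ and zeros elsewhere. Define $U'$ in the same way from $u'$ and the sets $Y_b$. Lemma 2.1 gives $U=CB$ and $U'=C'B'$.

Every entry of $BAB'^T$ is one query. Thus $O(\rho^2)$ queries determine $UAU'^T$, whose entries are the integers

$$\sum_{i\in X_a,\ j\in Y_b}u_iu'_jA_{ij}.\tag{3.1}$$

Ask these queries for all $l$ and $r$. By (2.1), the residues of (3.1) modulo $p$ determine, for every block, the sums

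$$\sum_{i\in X_a,\ j\in Y_b}A_{ij}(\alpha_i\beta_j)^l,\qquad 0\le l<2k.$$

Reed–Solomon syndrome decoding [16] recovers any $k$-sparse block modulo $p$ from these sums. Lemma 2.2, applied to the forms (3.1) of one block, recovers that block over the integers.

For a single row $i$, the numbers (3.1) are determined by row $i$ of $AB'^T$. This costs $O(\rho)$ queries for each pair $(l,r)$. ∎

The next lemma is a standard use of conditional expectations.

**Lemma 3.2.** *One can construct in polynomial time $\tau=q\lceil\log n\rceil$ maps $[n]\to[q]$ such that any two distinct vertices collide under at most $4\tau/q$ of them.*

*Proof.* Let $c(u,v)$ count the maps under which $u$ and $v$ collide. For independent uniform values,

$$\mathbb E\sum_{u<v}2^{c(u,v)}\le n^2(1+1/q)^\tau\le2^{4\tau/q}.$$

The conditional expectation of each term is a product over the maps, and is easy to compute. Fix the values one at a time without increasing the conditional expectation of the sum. At the end every term is at most $2^{4\tau/q}$. ∎

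The last lemma describes the first round. Its degree estimate is that of the count-min sketch [11].

**Lemma 3.3.** *With $O(q^3\log n)$ non-adaptive queries one can find a partition of $V$ into at most $q$ non-empty buckets $V_a$, the weight $T_{ab}$ of every block $V_a\times V_b$, and vertices $v_a\in V_a$ such that*

$$\sum_{v\in V_a\setminus\{v_a\}}\deg(v)\le\eta\qquad\text{for every }a.\tag{3.2}$$

*Proof.* For each map $h$ of Lemma 3.2, query all blocks $h^{-1}(a)\times h^{-1}(b)$. This also gives the numbers $D_a^h=\sum_{h(v)=a}\deg(v)$. We have

$$\sum_a(D^h_a)^2-\sum_v\deg(v)^2=\sum_{u\ne v,\ h(u)=h(v)}\deg(u)\deg(v).$$

The average of the right side over $h$ is at most $4M^2/q$. Choose the map minimizing $\sum_a(D_a^h)^2$. It also minimizes the right side. Its non-empty fibers are the buckets.

A bucket with total degree $D$ and largest degree $d$ contributes at least $D^2-dD\ge(D-d)^2$ to the right side. Hence $D-d\le2M/\sqrt q$.

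Put $\hat d(v)=\min_hD^h_{h(v)}$, where the minimum is over all the maps. Averaging over $h$ gives

$$\deg(v)\le\hat d(v)\le\deg(v)+4M/q.$$

Let $v_a$ maximize $\hat d$ in $V_a$. Then $\deg(v_a)\ge d-4M/q$. So the sum in (3.2) is at most $2M/\sqrt q+4M/q\le\eta$. ∎

### 3.1 The Algorithm

In the first round, apply Lemma 3.3. Put $D_a=\sum_bT_{ab}$. Call bucket $a$ *heavy* if $D_a>M/\rho^4$, and *light* otherwise. There are at most $\rho^4$ heavy buckets.

Let $R$ consist of the vertices $v_a$ of the heavy buckets, and let $Z$ consist of all other vertices of the heavy buckets. By (3.2), the total degree of $Z$ is at most $\rho^4\eta=M/\rho^2$.

The second round has two parts, which are asked together.

**Rows in $R$.** Fix a heavy bucket $a$. Query each entry $A_{v_av_b}$ separately. By (3.2) and symmetry, the weight of row $v_a$ on $V_b\setminus\{v_b\}$ is at most the known number $\min(T_{ab},\eta)$.

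Distribute the sets $V_b\setminus\{v_b\}$ among $\rho$ classes, always adding the next set to the class in which these numbers have the least sum. The row then has weight at most $D_a/\rho+\eta$ on every class. Apply Lemma 3.1(2) with $k=\lceil D_a/\rho+\eta\rceil$.

**Rows and columns outside $R$.** For maps $g,g'$ from the light buckets to $[\rho]$, put

$$L_{xy}=\sum_{g(a)=x,\ g'(b)=y}T_{ab},\qquad \mu=\sum_{x,y}L_{xy}\le M.$$

Suppose that all values of $g$ and $g'$ are independent and uniform. Positions $(a,b)$ and $(a',b')$ with $a\ne a'$ and $b\ne b'$ fall in the same cell with probability $\rho^{-2}$. The remaining pairs of positions contribute to $\sum L_{xy}^2$ at most

$$\sum_{a,b\text{ light}}T_{ab}(D_a+D_b)\le 2M^2/\rho^4.$$

Since $T$ is known, the method of conditional expectations finds, without queries, maps $g,g'$ with

$$\sum_{x,y}\left(L_{xy}-\frac\mu{\rho^2}\right)^2=\sum_{x,y}L_{xy}^2-\frac{\mu^2}{\rho^2}\le\frac{2M^2}{\rho^4}.$$

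In particular, every $L_{xy}$ is at most $3M/\rho^2$.

Let $X_x$ be the union of the light buckets with $g(a)=x$, and let $Y_y$ be the union of those with $g'(b)=y$. Add $Z$ to both $X_1$ and $Y_1$. Every block $X_x\times Y_y$ now has weight at most $5M/\rho^2$. Apply Lemma 3.1(1) with $k=\lceil5M/\rho^2\rceil$.

### 3.2 Complexity Analysis

*Proof of Theorem 3.1.* A block of non-negative integers with weight at most $k$ is $k$-sparse, so both uses of Lemma 3.1 are valid. The first part recovers the rows in $R$, and by symmetry the columns in $R$. The second part recovers all other entries.

The first round costs $O(\rho^{36}\log n)=O(\sqrt m\log n)$ queries. The second round costs

$$O\Big(\rho^4q+\sum_{a\text{ heavy}}(D_a+\rho\eta+\rho)\nu+(M+\rho^2)\nu\Big)=O(M\nu),$$

because $\rho^5\eta\le M$ and $\rho^{16}=O(M)$. Both costs are $O(m\log n/\log(m+1))$. Every step takes polynomial time. ∎

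## 4 The Main Algorithm

**Theorem 4.1.** *There is a deterministic algorithm that, given a host graph $H$ with $n$ vertices and $N\ge1$ edges and an integer $m\ge1$, reconstructs any subgraph of $H$ with positive integer weights of total at most $m$. It runs in time polynomial in $n$ and $\log m$, and asks*

$$O\left(\frac{\log\binom{N+m}{m}}{\log(m+1)}\right)$$

*additive queries in two rounds. The implied constant is absolute.*

Write $I=\log\binom{N+m}{m}$ and $K=K(N,m)\ge1$. We will use the inequalities

$$I\ge m\log(1+N/m),\qquad I\ge N\log(1+m/N).\tag{4.1}$$

If $N$ is below a fixed constant, or if $m>N^2$, then $N=O(K)$ and we query every edge of $H$. If $m<N^{0.9}$, delete the isolated vertices of $H$, so that $n\le2N$. By (4.1), the bound of Theorem 3.1 is then $O(K)$.

For the rest of the section, assume that $N$ is large and $N^{0.9}\le m\le N^2$. Put

$$\lambda=\lceil\log N\rceil,\qquad\Delta=1+\lceil N/m\rceil,\qquad t=\lceil\lambda/\log\Delta\rceil,\qquad b=\Delta t.$$

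Then $t\le\lambda$ and $2\le b=O(N^{0.1}\lambda)$. From (4.1),

$$K=\Theta(I/\lambda),\qquad I\ge N^{0.9},\qquad \min(m,N)\log\Delta=O(I).\tag{4.2}$$

The first lemma adapts the division into rows and independent sets in [17, Section 3].

**Lemma 4.1.** *The edges of $H$ can be partitioned in polynomial time into $O(N^{2/3})$ pieces, such that the weight of any subset of one piece can be found with $O(1)$ non-adaptive queries.*

*Proof.* At most $2N^{2/3}$ vertices have degree at least $N^{1/3}$ in $H$. Divide the edges meeting these vertices into stars centered at them. The weight of a subset of a star is one query $x^TAy$.

Say that two remaining edges conflict if they share a vertex or are joined by an edge of $H$. Each conflicts with at most $2N^{2/3}$ others. Greedy coloring divides them into $O(N^{2/3})$ induced matchings of $H$. The weight of a subset of an induced matching is the additive query on its endpoints. ∎

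View each piece as a vector of edge weights. Cut it into *groups* of $b$ entries, padding the last group with zeros. Cut each group into $t$ *blocks* of $\Delta$ entries.

The total padded length $N'$ satisfies $N\le N'\le N+O(N^{2/3}b)\le2N$. Since $N/\Delta\le\min(m,N)$, the number of groups is, by (4.2),

$$\frac{N'}b\le\frac{2N\log\Delta}{\Delta\lambda}=O(K).\tag{4.3}$$

A *small form* is a linear form in the entries of one group whose coefficients are integers in $[0,N^c]$. Here $c$ is a sufficiently large absolute constant.

**Lemma 4.2.** *Any $O(K)$ small forms, with at most $b$ of them on each group, can be evaluated with $O(K)$ non-adaptive queries.*

*Proof.* Number the forms on each group. For a fixed piece and a fixed $r\le b$, the $r$th forms of its groups have disjoint supports. Divide them into batches of $\lceil N^{0.1}\rceil$, filling the last batch with zero forms. By Lemmas 2.1 and 4.1, a batch costs $O(1)$ queries per form.

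The number of added zero forms is $O(N^{2/3}bN^{0.1})=O(N^{13/15}\lambda)$. This is $O(K)$ by (4.2). ∎

Let $\mathcal X(r,\ell)$ be the set of vectors in $\mathbb N_0^r$ of weight at most $\ell$. Its size is

$$|\mathcal X(r,\ell)|=\binom{r+\ell}{r}\le\big(3(1+\ell/r)\big)^r.\tag{4.4}$$

The next lemma is the greedy construction familiar from Sidon sequences.

**Lemma 4.3.** *Let $r,\ell\ge1$ and $\mathcal X=\mathcal X(r,\ell)$. In time polynomial in $|\mathcal X|$, one can find a linear form that is injective on $\mathcal X$ and has integer coefficients in $[0,|\mathcal X|^2]$, together with a table of its inverse.*

*Proof.* Choose the coefficients $a_1,a_2,\dots$ in order, so that $\sum_{j\le i}a_jx_j$ separates any two vectors of $\mathcal X$ whose first $i$ entries differ. A pair that agrees in entry $i$ puts no condition on $a_i$. Any other pair forbids at most one value of $a_i$. So an allowed value always exists. ∎

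### 4.1 The Algorithm

In each round the algorithm lists small forms and evaluates them by Lemma 4.2.

**First round.** For each group, ask two forms. The first is the weight $\ell$ of the group. The second is the form of Lemma 4.3 for $\mathcal X(t,b)$, applied to the vector of the $t$ block weights. It is small, because (4.4) gives

$$\log|\mathcal X(t,b)|=O(t\log\Delta)=O(\lambda).$$

Call the group *light* if $\ell\le b$, and *heavy* otherwise. After this round we know the weight of every block of every light group.

**Second round, light groups.** Let $(x_1,\dots,x_\Delta)$ be a block of weight $z\ge1$. We associate forms with it as follows.

- If $z\ge\Delta$, take the $\Delta$ forms $x_j$. Their values are at most $z$.
- If $z<\Delta$, take a prime $p$ with $\Delta<p<2\Delta$, and the forms $\sum_j(j^l\bmod p)x_j$ for $1\le l\le z$. Their values are less than $2\Delta^2$.

In the second case we learn the first $z$ power sums of the multiset in $\mathbb F_p$ that contains $j$ with multiplicity $x_j$. As $z<p$, Newton's identities give $\prod_j(X-j)^{x_j}$, and hence the block.

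In both cases, each form $f_i$ has a known strict upper bound $P_i\le N$ on its value and its coefficients, namely $z+1$ or $2\Delta^2$. For one block, $\sum_i\log P_i=O(z\log\Delta)$. In the first case this follows from $\Delta\log(z+1)\le z\log(\Delta+1)$.

Pack the forms of the group into forms

$$f_1+P_1f_2+P_1P_2f_3+\cdots,$$

starting a new pack whenever the product of the bounds reaches $N$. The value of a pack determines the values of its forms, and its coefficients are less than $N^2$. Ask these packs. There are at most $b$ of them, and also at most $1+O(\ell\log\Delta/\lambda)$.

**Second round, heavy groups.** Put $g=\log(2\ell/t)$ and $r=\lceil\lambda/g\rceil$. Since $b<\ell\le N^2$, we have $2\le g\le2\lambda+1$.

Cut the group into $\lceil b/r\rceil$ segments of at most $r$ entries. Each segment, padded with zeros, lies in $\mathcal X(r,\ell)$. Since $\ell/r\le g\ell/t\le g2^g$, inequality (4.4) gives

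$$\log|\mathcal X(r,\ell)|=O(rg)=O(\lambda).$$

So one small form from Lemma 4.3 recovers each segment. Ask these forms. There are at most $b$ of them, and also at most $1+bg/\lambda$.

### 4.2 Complexity Analysis

*Proof of Theorem 4.1.* The algorithm recovers every group. All its tables have size $N^{O(1)}$, so it runs in polynomial time. By Lemma 4.2, it remains to show that each round has $O(K)$ forms. For the first round, this follows from (4.3).

The light groups have total weight at most $\min(m,N')$. By (4.2) and (4.3), they use $O(K)$ forms.

For a heavy group,

$$g=\log(2\Delta\ell/b)\le\log(2\Delta)+\log(1+\ell/b).$$

The heavy groups have total length at most $\min(m,N')$. Concavity of the logarithm, applied over all groups, therefore gives

$$\sum_{\text{heavy}}bg\le\min(m,N')\log(2\Delta)+N'\log(1+m/N')=O(I).$$

The last step uses (4.1), (4.2) and $N\le N'\le2N$. So the heavy groups also use $O(K+I/\lambda)=O(K)$ forms. ∎

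## 5 Non-Adaptive Reconstruction

The first round above is spent on learning how the weight is distributed. We now give a code that works for every distribution, at an additive cost of $n^{1+\varepsilon}$ queries. Constants in this section, including the exponent of the running time, may depend on $\varepsilon$.

**Theorem 5.1.** *Fix $0<\varepsilon\le1$. Given $n$ and $1\le s\le n^2$, one can construct in deterministic polynomial time $O(s+n^{1+\varepsilon})$ queries $x^TAy$ with the following properties.*

1. *Every $s$-sparse matrix $A\in\mathbb Z^{n\times n}$ can be recovered from the answers deterministically, in time polynomial in $n$ and the bit length of $A$.*
2. *Distinct $s$-sparse real matrices give distinct answers.*

The adjacency matrix of a graph with $m$ edges is $2m$-sparse. For $n^{1+\varepsilon}\le m\le n^{2-\varepsilon}$ we therefore use $O(m)$ queries, which matches the counting bound even for unweighted graphs.

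Put

$$T=\lceil\log n\rceil,\qquad L=2^T,\qquad \ell=\lceil s/L\rceil+T+\lceil n^\varepsilon\rceil,\qquad h=\lceil\sqrt{3\ell}\,\rceil,\qquad\nu=2\lceil4/\varepsilon\rceil.$$

Choose a prime $p$ with $2\nu h<p<4\nu h$. Let $\mathbb F=\mathbb F_{p^\nu}$, a field of polynomial size. Its subfield of index two has more than $n^2$ elements. Choose distinct elements $\beta_1,\dots,\beta_n,\kappa_1,\dots,\kappa_T$ of this subfield.

We first show that weighted power sums along a row are cheap. The proof combines the substitution $\beta\mapsto(\beta,\beta^h)$ of Parvaresh and Vardy [18] with interpolation along a curve, as in Beaver and Feigenbaum [2].

**Lemma 5.1.** *Given $\omega_1,\dots,\omega_n\in\mathbb F$, one can construct a $(0,1)$-matrix $B$ with $O(\ell)$ rows such that, for every $z\in\mathbb F_p^n$, the vector $Bz$ determines*

$$\sum_jz_j\omega_j\beta_j^l\qquad(0\le l<3\ell).$$

*Both the construction and the computation of these sums take polynomial time.*

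*Proof.* Write $\mathbb F=\mathbb F_p(\vartheta)$. Choose polynomials $f_j,g_j$ over $\mathbb F_p$ of degree less than $\nu$ with $f_j(\vartheta)=\beta_j$ and $g_j(\vartheta)=\beta_j^h$. Add the minimal polynomial of $\vartheta$ to $f_j$, so that $f_j$ has degree exactly $\nu$.

Lagrange interpolation gives $c_y\in\mathbb F$ such that $f(\vartheta)=\sum_{y\in\mathbb F_p}c_yf(y)$ whenever $\deg f<p$. Write $l=l_1+hl_2$ with $0\le l_1,l_2<h$. The polynomial $f_j^{l_1}g_j^{l_2}$ has degree less than $p$, so

$$\beta_j^l=\sum_{y\in\mathbb F_p}c_yf_j(y)^{l_1}g_j(y)^{l_2}.$$

For $a\in\mathbb F_p$, define a $p\times n$ matrix over $\mathbb F$ by

$$U^{(a)}_{bj}=\omega_j\sum_{y:\ f_j(y)=a,\ g_j(y)=b}c_y\qquad(b\in\mathbb F_p).$$

The required sum equals $\sum_{a,b}a^{l_1}b^{l_2}(U^{(a)}z)_b$, where $0^0=1$.

The equation $f_j(y)=a$ has at most $\nu$ solutions. So each column of $U^{(a)}$ has at most $\nu$ non-zero entries. Expand the entries in a basis of $\mathbb F$ over $\mathbb F_p$. This expresses $U^{(a)}$ as an $\mathbb F$-linear combination of $\nu^2$ simple matrices with entries in $\{0,\dots,p-1\}$.

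Apply Lemma 2.1 to each of these matrices, for every $a$, and stack the resulting $(0,1)$-matrices. There are $O(\nu^2p^2)=O(\ell)$ rows. ∎

Next we place the entries of $A$ on an algebraic curve, in such a way that changing the row changes only signs. The result is an algebraic geometry code on a multiquadratic cover of the line. We prove the two distance bounds that we need directly.

Every element of the subfield is a square in $\mathbb F$. Choose $y_{ja}\in\mathbb F^*$ with $y_{ja}^2=\beta_j-\kappa_a$. Let

$$\mathcal P=\{(\beta_j,\sigma_1y_{j1},\dots,\sigma_Ty_{jT}):j\in[n],\ \sigma\in\{\pm1\}^T\}.$$

This set has $L$ points over each $\beta_j$. The elements of the ring

$$\mathcal R=\mathbb F[X,Y_1,\dots,Y_T]/(Y_a^2-X+\kappa_a:a\in[T])$$

define functions on $\mathcal P$. The monomials $Y_S=\prod_{a\in S}Y_a$, for $S\subseteq[T]$, form a basis of $\mathcal R$ over $\mathbb F[X]$, and

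$$Y_SY_{S'}=Y_{S\triangle S'}\prod_{a\in S\cap S'}(X-\kappa_a).\tag{5.1}$$

No non-empty product of distinct factors $X-\kappa_a$ is a square in $\mathbb F(X)$. Hence the span of the $Y_S$ over $\mathbb F(X)$ is a field.

For an element $U=\sum_Su_S(X)Y_S$ of this field, let $M_U$ be the $L\times L$ matrix of multiplication by $U$. It has three properties.

- If $U\ne0$, then $\det M_U\ne0$.
- By (5.1), every entry is some $u_S$ times a polynomial of degree at most $T$.
- If $U\in\mathcal R$, then $M_U(\beta_j)$ is similar to the diagonal matrix of the values of $U$ at the points over $\beta_j$. Indeed, evaluation identifies $\mathcal R/(X-\beta_j)$ with $\mathbb F^L$.

Let $\mathcal V_r$ be the $\mathbb F$-span of the monomials $X^lY_S$ with $0\le l<r$. It has dimension $Lr$. For $x\in\mathbb F^{\mathcal P}$ and $U\in\mathcal R$, put $\langle x,U\rangle=\sum_Px_PU(P)$.

**Lemma 5.2.** *Let $r\ge1$.*

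1. *A non-zero element of $\mathcal V_r$ has fewer than $L(r+T)$ zeros in $\mathcal P$.*
2. *If $x\ne0$ and $\langle x,U\rangle=0$ for all $U\in\mathcal V_r$, then $x$ has at least $L(r+1-T)$ non-zero entries.*

*Proof.* (1) For non-zero $U\in\mathcal V_r$, the polynomial $\det M_U$ is non-zero and has degree less than $L(r+T)$. Its order of vanishing at $\beta_j$ is at least the corank of $M_U(\beta_j)$. This corank is the number of zeros of $U$ over $\beta_j$.

(2) Let $k_j$ be the number of non-zero entries of $x$ over $\beta_j$. Define

$$R_j=\sum_{P\text{ over }\beta_j}x_P\prod_{a=1}^T\big(Y_a+Y_a(P)\big),\qquad W=\sum_j\frac{R_j}{X-\beta_j}.$$

Two distinct points over $\beta_j$ have opposite values in some coordinate. So, at a point $P$ over $\beta_j$, we have $R_j(P)=2^TY_{[T]}(P)x_P$. It follows that $M_{R_j}(\beta_j)$ has rank $k_j$.

The matrix $M_W$ thus has at most a simple pole at each $\beta_j$, with residue of rank $k_j$, and it has no other finite poles. In particular $W\ne0$. After constant row operations, only $k_j$ rows have a pole at $\beta_j$. Hence

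$$\det M_W\cdot\prod_j(X-\beta_j)^{k_j}\tag{5.2}$$

is a non-zero polynomial.

Expanded at infinity, the coefficient of $Y_S$ in $W$ is

$$\sum_P\frac{x_PY_{[T]\setminus S}(P)}{X-X(P)}=\sum_{l\ge0}\langle x,X^lY_{[T]\setminus S}\rangle X^{-l-1}.$$

The terms with $l<r$ vanish, so this rational function has degree at most $-r-1$. Therefore $\deg\det M_W\le L(T-r-1)$. Since (5.2) has non-negative degree, $\sum_jk_j\ge L(r+1-T)$. ∎

### 5.1 The Algorithm

**Queries.** Give the rows distinct labels $\sigma^{(i)}\in\{\pm1\}^T$. For $S\subseteq[T]$, let $\chi_S\in\{\pm1\}^n$ have entries $\prod_{a\in S}\sigma^{(i)}_a$. Let $B_S$ be the matrix of Lemma 5.1 for $\omega_j=\prod_{a\in S}y_{ja}$. Ask for all entries of $\chi_S^TAB_S^T$, for every $S$. Each entry costs two queries, since $\chi_S$ is a difference of two $(0,1)$-vectors.

**Decoding modulo $p$.** Define $x\in\mathbb F^{\mathcal P}$ by placing $A_{ij}\bmod p$ at the point over $\beta_j$ with signs $\sigma^{(i)}$, and zeros at the unused points. Then

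$$\langle x,X^lY_S\rangle=\sum_j(\chi_S^TA)_j\Big(\prod_{a\in S}y_{ja}\Big)\beta_j^l.$$

By Lemma 5.1, the answers modulo $p$ determine $\langle x,U\rangle$ for every $U\in\mathcal V_{3\ell}$. By (5.1) and $T\le\ell$, this space contains all products of two elements of $\mathcal V_\ell$. We now use the error locator method of Skorobogatov and Vlăduţ [19].

1. Solve a linear system to find a non-zero $U\in\mathcal V_\ell$ with $\langle x,UU'\rangle=0$ for all $U'\in\mathcal V_\ell$.
2. Compute the set $\mathcal Z$ of zeros of $U$ in $\mathcal P$.
3. Solve a linear system to find a vector $x'$ supported on $\mathcal Z$ with $\langle x',U'\rangle=\langle x,U'\rangle$ for all $U'\in\mathcal V_{3\ell}$. Output $x'$.

### 5.2 Complexity Analysis

*Proof of Theorem 5.1.* The number of queries is

$$O(L\ell)=O(s+n\log n+n^{1+\varepsilon})=O(s+n^{1+\varepsilon}).$$

Since $\dim\mathcal V_\ell=L\ell>s$, some non-zero element of $\mathcal V_\ell$ vanishes on the support of $x$. So Step 1 has a solution.

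For any solution $U$, the vector $(x_PU(P))_P$ is orthogonal to $\mathcal V_\ell$ and has at most $s<L(\ell+1-T)$ non-zero entries. By Lemma 5.2(2), it is zero. Thus $\mathcal Z$ contains the support of $x$, and $x$ solves the system in Step 3.

By Lemma 5.2(1), $|\mathcal Z|<L(\ell+T)<L(3\ell+1-T)$. Lemma 5.2(2), applied to $x'-x$ with $r=3\ell$, now gives $x'=x$.

We have recovered an arbitrary $s$-sparse matrix modulo $p$ from the answers modulo $p$, in polynomial time. Lemma 2.2 gives part 1.

For part 2, let $\Phi$ be the integer matrix that maps the entries of $A$ to the answers. It is injective on $s$-sparse vectors over $\mathbb F_p$. So every set of at most $2s$ of its columns is independent modulo $p$. Such a set has a non-zero maximal minor, and is therefore independent over $\mathbb R$. ∎

## 6 Open Problems

The main remaining question is whether one round suffices for every $m$, with the optimal number of queries constructed in deterministic polynomial time. Theorem 5.1 does not settle the cases $m\le n^{1+o(1)}$ and $m=n^{2-o(1)}$. In the first, the term $n^{1+\varepsilon}$ dominates. In the second, the optimal bound is $o(m)$.

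The queries of Theorem 5.1 identify arbitrary real weights, but our decoder uses reduction modulo a prime. It would be interesting to decode the same queries using only arithmetic operations and comparisons on real numbers.
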